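\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sg}{\mathsf{S}}
\newcommand{\Cfb}{C_{\mathrm{fb}}}
\newcommand{\Cnc}{C_{\mathrm{nc}}}

\begin{document}
\allowdisplaybreaks

\title{Unbounded Feedback Gain on Energy Harvesting Channels with Hidden Bursty Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask by how much feedback can increase the capacity of a memoryless channel whose transmitter has a finite battery, charged by energy arrivals that the receiver does not observe. For the Gaussian channel, and for every finite-alphabet channel with finite positive capacity per unit cost, we show that the gain can be an arbitrarily large factor. For each such channel and battery size, we construct stationary ergodic arrival processes of mean $\mu\to0$ for which the feedback capacity is of order $\mu$. Without feedback the capacity is $O(\mu^{\gamma})$ with $\gamma>1$, even if the transmitter knows all arrivals in advance. On these channels, under any stationary ergodic arrivals, the feedback capacity is at most a constant times the square root of the capacity, and no larger power works for all of them. For finite-alphabet channels with infinite capacity per unit cost, such as the erasure channel, the gain is bounded by a factor independent of the arrival process.
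\end{abstract}

\section{Introduction}
\label{sec:intro}

A transmitter that stores harvested energy in a finite battery faces an input constraint that is random, has memory, and is hidden from the receiver. Multi-letter capacity formulas for discrete channels with general arrival processes appear in~\cite{mao}. For i.i.d.\ arrivals, the capacity is known within an additive constant on the Gaussian channel~\cite{sno}, and can be computed to any precision on the noiseless binary channel with a unit battery~\cite{behc}. This paper asks how much output feedback can be worth on such channels.

Shaviv, \"Ozg\"ur and Permuter~\cite{sop,sop18} showed that it can be worth something. On a binary erasure channel (BEC) with erasure probability $1/2$ and a unit battery recharged at every second use, feedback raises the capacity from $0.4339$ to $0.4429$ bits. This refuted Shannon's assertion~\cite{shannon} that feedback is useless when the transmitter can compute the channel state. Strict gains were later found for channels with run-length constraints~\cite{lihan,spk}. Recently Gorle, Ho and Weissman~\cite{ghw}, building on~\cite{ssp}, found a gain of about $21\%$ on a channel whose state the encoder sees one step ahead. These examples leave open whether feedback can change the order of magnitude of the capacity.

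We show that it can. On the Gaussian channel with any battery size, and on every finite-alphabet channel with finite positive capacity per unit cost, we construct stationary ergodic arrival processes, unobserved by the receiver, for which the ratio of the two capacities grows as a negative power of the harvested power (Theorem~\ref{thm:main}). The harvested energy needed per bit stays bounded with feedback and diverges without it. We then find the limits of this effect. On the same channels, with stationary ergodic arrivals, feedback can at most take the square root of the capacity, up to a constant, and binary channels approach this exponent (Theorem~\ref{thm:sqrt}). On every other finite-alphabet channel the gain is bounded (Theorem~\ref{thm:bounded}). The BEC of~\cite{sop} belongs to this last class, whereas the binary symmetric channel with crossover probability in $(0,1/2)$ has unbounded gain.

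The Gaussian case contrasts with a classical fact: under an average power constraint, feedback at most doubles the capacity, however the Gaussian noise is colored~\cite{ebert,coverpombra}. Here the noise is white and the transmitter already knows the state of the system. The gain comes from synchronization. Energy arrives in rare bursts, and the receiver must find a burst before it can read it. It is known from asynchronous communication~\cite{ctw,ctt} that this is possible when the divergence of the signal from pure noise exceeds the logarithm of the number of possible locations. We show that feedback increases this divergence, and we place the number of locations between the two thresholds. The battery would still let the transmitter carry one charge per burst to a prearranged time. We make this nearly worthless by clustering the bursts in a random Cantor set.

\section{System Model}
\label{sec:model}

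A memoryless channel maps the input $x\in\mathcal X$ to an output with law $P_x$. Sending $x$ costs $c(x)\ge0$, and an idle symbol $0$ has $c(0)=0$. The battery has size $B>0$. Symbols costing more than $B$ can never be sent and are removed from $\mathcal X$. We consider \emph{finite channels}, which have finite input and output alphabets, and the \emph{Gaussian channel}, with $P_x=\mathcal N(x,1)$ and $c(x)=x^2$.

The battery is initially full, $B_1=B$, and
\begin{align*}
c(X_t)&\le B_t,\\
B_t&=\min\{B_{t-1}-c(X_{t-1})+E_t,\,B\}.
\end{align*}
The arrivals $E_t\geq0$ are independent of the uniform message $W$ and of the channel noise. The decoder knows their law but observes only $Y^n$. We compare the encoders
\[
f_t(W,E^t),\qquad f_t(W,E^n),\qquad f_t(W,E^t,Y^{t-1}),
\]
and denote the corresponding capacities, under vanishing average error probability, by $C$, $\Cnc$ and $\Cfb$. Clearly $C\le\min\{\Cnc,\Cfb\}$. For stationary arrivals, the harvested power is $\mu=\E\min\{E_t,B\}$.

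Logarithms are natural, and $h_2$ is the binary entropy function. Let $d(x)=D(P_x\|P_0)$. The capacity per unit cost~\cite{verdu} is
\[
\hat C=\sup_{x\in\mathcal X}\frac{d(x)}{c(x)},
\]
with $0/0=0$ and $a/0=\infty$ for $a>0$. For the Gaussian channel $\hat C=1/2$.

\begin{theorem}
\label{thm:main}
Fix $B>0$ and a channel that is either Gaussian or finite with $0<\hat C<\infty$. There are constants $\gamma>1$ and $a,K>0$, and a sequence of stationary ergodic arrival processes with $0<\mu\to0$, along which
\begin{equation}
\Cfb\ge a\mu,\qquad C\le\Cnc\le K\mu^{\gamma}.
\label{eq:main}
\end{equation}
Each process is a Markov chain of finite order on $\{0,B\}$.
\end{theorem}

Sections~\ref{sec:nofb}--\ref{sec:why} and Appendix~\ref{app:probe} prove this theorem and assume its hypotheses.

\section{Capacity Without Feedback}
\label{sec:nofb}

For an input string $x$, let $P_x$ be the product output law and $\ell_x=dP_x/dP_0$. Extend $c$ and $d$ additively to strings. The expectation $\E_0$ and the norms $\|\cdot\|_q$ refer to the output law under idle input. For every $q\ge1$,
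\begin{equation}
\kappa_q=\sup\{\|\ell_x\|_q:\ c(x)\le2B\}<\infty,
\label{eq:kappa}
\end{equation}
where strings of all lengths are allowed. Indeed, in the Gaussian case $\|\ell_x\|_q=e^{(q-1)c(x)/2}$. In the finite case, $\hat C<\infty$ implies that all symbols have bounded likelihood ratios and that those of zero cost have law $P_0$. Only boundedly many symbols of $x$ can have positive cost.

For the same reasons, $d^*=\max\{d(x):c(x)\le B\}$ is positive and is attained by a string $z$, which we call a \emph{pulse}. In the Gaussian case we take the single symbol $z=\sqrt B$. We group the channel uses into \emph{slots} of the length of $z$.

A \emph{pattern} $e$ is a binary string indexed by slots. A one means that energy $B$ arrives at the first use of the slot, and no other energy arrives. These recharges cut the pattern into \emph{stretches}. Let $\F(e)$ be the set of inputs that cost at most $B$ in each stretch. An \emph{ensemble} $\A$ is a finite list of patterns of equal length, with the uniform distribution. We use two operations on ensembles:
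\begin{itemize}
\item $\A\A'$ is the concatenation of independent patterns from $\A$ and $\A'$. The $J$-fold concatenation is written $\A^J$.
\item $\A^{[M]}$ consists of $M$ consecutive \emph{cells}, each as long as a pattern of $\A$. One uniformly chosen cell contains a pattern from $\A$, and the others contain no recharge.
\end{itemize}

Fix $\lambda\in(0,1]$ and put $r=1+\lambda$. We define the \emph{visibility} of $\A$ as
\begin{equation}
\Psi(\A)=\frac1\lambda\log\sup_{g,\,x}
\frac{\big\|\E_e[g(e)\,\ell_{x(e)}]\big\|_r^r}{\E_e[g(e)^r]}.
\label{eq:psi}
\end{equation}
Here $e$ is drawn from $\A$, and the supremum is over nonzero weights $g\ge0$ and all choices $x(e)\in\F(e)$. The idle input shows that $\Psi\ge0$. Visibility limits how different from noise a transmitter without feedback can look. It is a R\'enyi counterpart of the difference of divergences that governs capacity per unit cost with noncausal state information~\cite{liu}. In the next lemma, part (b) adapts the usual tensorization of operator norms~\cite{beckner}, and part (d) uses a fractional moment estimate of the kind familiar from random cascades~\cite{kp}.

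\begin{lemma}
\label{lem:vis}
Let $K_k=(r/\lambda)\log(2+\kappa_{2k}^k)$ for integers $k\ge1$.

(a) If $x(e)\in\F(e)$, then $D(\E_eP_{x(e)}\|P_0)\le\Psi(\A)$.

(b) $\Psi(\A\A')\le\Psi(\A)+\Psi(\A')$.

(c) Attach to the front of every pattern $e$ of $\A$, or to the end of every pattern, a block of fixed length that may depend on $e$ and has at most one recharge. Then $\Psi$ grows by at most $K_1$.

(d) If $M\ge e^{\Psi(\A)}$, then $\Psi(\A^{[M]})\le\Psi(\A)/k+K_k$ for every $k\ge1$.
\end{lemma}

\begin{IEEEproof}
(a) Let $\ell=\E_e\ell_{x(e)}$. By Jensen's inequality, $\E_0[\ell\log\ell]\le\lambda^{-1}\log\E_0\ell^r$. Now take $g=1$ in~\eqref{eq:psi}.

(b) By convexity of the norm, the supremum in~\eqref{eq:psi} is unchanged if each $\ell_{x(e)}$ is allowed to be a convex combination of ratios $\ell_x$ with $x\in\F(e)$. An input in $\F(ee')$ splits into $x(e,e')\in\F(e)$ and $x'(e,e')\in\F(e')$. Write $y,y'$ for the two output blocks, and set
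\[
g_y(e')=\E_e[g(e,e')\,\ell_{x(e,e')}(y)].
\]
For fixed $y$, the function $\E_{e,e'}[g\,\ell_x(y)\ell_{x'}]$ of $y'$ is an average over $e'$ of such convex combinations, with weights $g_y(e')$. We apply~\eqref{eq:psi} to $\A'$ for fixed $y$, and then to $\A$ for fixed $e'$:
\begin{align*}
\big\|\E_{e,e'}[g\,\ell_x\ell_{x'}]\big\|_r^r
&\le e^{\lambda\Psi(\A')}\,\E_{e'}\E_0[g_Y(e')^r]\\
&\le e^{\lambda\Psi(\A')+\lambda\Psi(\A)}\,\E_{e,e'}[g^r].
\end{align*}

(c) Suppose that $x(e)$ and $x'(e)$ occupy two fixed disjoint sets of slots, and that $c(x'(e))\le2B$. Then $\|\ell_{x'(e)}^k\|_r\le\kappa_{2k}^k$. Applying Minkowski's inequality on the second set, with the outputs on the first set fixed, gives
\begin{equation}
\big\|\E_e[g\,\ell_x\,\ell_{x'}^k]\big\|_r
\le\kappa_{2k}^k\,\big\|\E_e[g\,\ell_x]\big\|_r.
\label{eq:mink}
\end{equation}
The input on the attached block costs at most $2B$, so the case $k=1$ proves (c).

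(d) Index the patterns by $(j,e)$, where $j$ is the occupied cell. Split the input into its part $x(j,e)\in\F(e)$ in cell $j$ and the remainder $x'(j,e)$. The remainder costs at most $B$ before the cell and at most $B$ after it. Let
\[
N=e^{\lambda\Psi(\A)/r},\qquad g_j=\big(\E_e[g(j,e)^r]\big)^{1/r},
\]
and normalize so that $M^{-1}\sum_jg_j^r=1$. Then $M^{-1}\sum_jg_j\le1$.

The functions $\Phi_j=\E_e[g(j,e)\ell_{x(j,e)}]$ depend on different cells, so they are independent under $P_0$. They satisfy $\E_0\Phi_j\le g_j$ and $\|\Phi_j\|_r\le Ng_j$. Let $\Phi=M^{-1}\sum_j\Phi_j$. Since $t^\lambda$ is subadditive and concave,
\begin{align*}
\E_0\Phi^r&=\frac1M\sum_j\E_0[\Phi_j\Phi^\lambda]\\
&\le\frac1M\sum_j\Big[\frac{\E_0\Phi_j^r}{M^\lambda}
+g_j\Big(\frac1M\sum_{i\ne j}g_i\Big)^{\lambda}\Big]\\
&\le N^rM^{-\lambda}+1\le2.
\end{align*}
For every $\Lambda>0$ we have $\ell_{x'}\le\Lambda+\Lambda^{1-k}\ell_{x'}^k$. Using~\eqref{eq:mink} for each $j$, we get
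\begin{align*}
\big\|\E_{j,e}[g\,\ell_x\ell_{x'}]\big\|_r
&\le\Lambda\|\Phi\|_r+\frac{\Lambda^{1-k}\kappa_{2k}^k}{M}\sum_j\|\Phi_j\|_r\\
&\le2\Lambda+\Lambda^{1-k}\kappa_{2k}^kN.
\end{align*}
The choice $\Lambda=N^{1/k}$ gives $(2+\kappa_{2k}^k)N^{1/k}$, which proves (d).
\end{IEEEproof}

Now let the arrivals consist of independent \emph{frames} of $T$ channel uses, drawn from $\A$ and shifted by an independent random offset. Then
\begin{equation}
\Cnc\le\Psi(\A)/T.
\label{eq:converse}
\end{equation}
To see this, fix the offset and the message. A block of length $n$ meets at most $n/T+2$ frames. If we extend the input to these frames by idle symbols, it becomes a choice $x(e)\in\F(e)$ for their concatenation. By (a) and (b), the output law has divergence at most $(n/T+2)\Psi(\A)$ from $P_0$. This bounds $I(W;Y^n)$, and Fano's inequality gives~\eqref{eq:converse}.

\section{Capacity With Feedback}
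\label{sec:fb}

The construction rests on the fact that Lemma~\ref{lem:vis}(a) fails when there is feedback.

\begin{lemma}
\label{lem:probe}
There are $\lambda\in(0,1]$ and an ensemble $\G=(G_1,\dots,G_m)$, $m\ge2$, of patterns beginning with a recharge, with the following property. A transmitter that knows the index $i$ and has feedback can choose inputs in $\F(G_i)$ so that the output law $Q$, averaged over $i$, satisfies
\[
\Psi(\G)<D(Q\|P_0)<\infty.
\]
\end{lemma}

We call these patterns \emph{probes}. They are described in Section~\ref{sec:why}, and the lemma is proved in Appendix~\ref{app:probe}. Fix any $\lambda$ and $\G$ with this property, and choose $\epsilon>0$ and $\theta_1,\theta_2,\theta_3$ with
\[
\Psi(\G)+\epsilon K_1<\theta_1<\theta_2<\theta_3<D(Q\|P_0).
\]
For a large integer $L$, a \emph{burst} has three consecutive parts:
\begin{enumerate}
\item a header of $m^L$ slots with a single recharge, whose uniformly distributed position is identified with a vector $(i_1,\dots,i_L)\in\{1,\dots,m\}^L$;
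\item the probes $G_{i_1}\cdots G_{i_L}$;
\item a payload of $\lfloor\epsilon L\rfloor$ slots, each with a recharge.
\end{enumerate}
Let $\mathcal B$ be the ensemble of bursts. By Lemma~\ref{lem:vis}(b) and (c), for large $L$,
\begin{equation}
\Psi(\mathcal B)\le L\Psi(\G)+(\epsilon L+1)K_1\le\theta_1L.
\label{eq:burst}
\end{equation}
We hide the burst in a \emph{window} of many cells:
\[
\A_0=\mathcal B^{[M_0]},\qquad M_0=\lceil e^{\theta_2L}\rceil.
\]

\begin{lemma}
\label{lem:window}
There is $\alpha>0$ such that, for all large $L$, a causal encoder with feedback can send a uniform message $U$ over one window with $I(U;Y)\ge\alpha L$. It is idle outside the occupied cell and uses only energy that arrives in that cell.
\end{lemma}

\begin{IEEEproof}
The encoder is idle until the end of the first header that contains a recharge. It then knows $i_1,\dots,i_L$, and it runs the strategy of Lemma~\ref{lem:probe} on each probe. In each payload slot it may send a pulse or stay idle. This is a memoryless channel of positive capacity. For some $\alpha>0$, the payload therefore supports a code with $\lceil e^{2\alpha L}\rceil$ messages and vanishing error probability.

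In each cell, the decoder multiplies the ratios $dQ/dP_0$ over the $L$ probe positions and tests whether the product exceeds $e^{\theta_3L}$. In the occupied cell the probe outputs are i.i.d.\ with law $Q$, so this cell passes with probability tending to one. By Markov's inequality, some other cell passes with probability at most $M_0e^{-\theta_3L}\to0$. Hence the decoder finds and decodes the payload with vanishing error probability, and Fano's inequality completes the proof.
\end{IEEEproof}

Next we cluster the windows. For integers $J,M\ge2$, define
\begin{equation}
\A_{h+1}=(\A_h^J)^{[M]},\qquad h=0,1,\dots
\label{eq:tree}
\end{equation}

\begin{lemma}
\label{lem:tree}
Let $L$ be large enough for Lemma~\ref{lem:window}. If $\alpha L\ge\log M+1$ and $\sup_h\Psi(\A_h)<\infty$, then the conclusion of Theorem~\ref{thm:main} holds with $\gamma=\log(JM)/\log M$.
\end{lemma}

\begin{IEEEproof}
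Let $\tau$ be the number of slots in a window. A pattern of $\A_h$ has $\tau(JM)^h$ slots and contains $J^h$ windows. Every window has a slot without a recharge, so the pattern has no run of $2\tau$ ones. Let a frame consist of the marker $0\,1^{2\tau}0$ followed by a pattern from $\A_h$, and let $T_h$ be its length in channel uses.

Concatenate independent frames and shift them by a uniform offset in $\{0,\dots,T_h-1\}$. The resulting process is a function of a stationary irreducible finite Markov chain, whose state is the current frame and the position in it. It is therefore stationary and ergodic. Because of the marker, the last $2T_h$ arrivals determine the position and the part of the current frame seen so far. So the process is Markov of order at most $2T_h$. Up to positive factors bounded above and below uniformly in $h$,
\[
T_h\asymp(JM)^h,\qquad \mu\asymp J^h/T_h\asymp M^{-h}.
\]

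By Lemma~\ref{lem:vis}(c), the marker adds at most $(2\tau+2)K_1$ to the visibility. Thus~\eqref{eq:converse} gives $\Cnc=O(1/T_h)=O(\mu^\gamma)$.

We turn to $\Cfb$. The transmitter learns the offset within $2T_h$ uses. For $\lfloor\sqrt n\rfloor$ frames, it then sends a fixed symbol with $P_x\ne P_0$ at the first recharge of each marker and is otherwise idle. This identifies the offset to the receiver with vanishing error probability and no loss of rate.

Once the offset is known, the cells that can contain a burst lie on a known grid. The transmitter can therefore run the encoder of Lemma~\ref{lem:window} causally, using a message $U_j$ for the $j$th burst of the frame. Let $\mathbf U=(U_1,\dots,U_{J^h})$ have independent uniform entries. Let $\Pi$ be the list of cell choices made in~\eqref{eq:tree}, which determines where the windows lie. There are $(J^h-1)/(J-1)\le J^h$ such choices, and they are independent of $\mathbf U$. The output $\mathbf Y$ of the frame thus satisfies
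\begin{align*}
I(\mathbf U;\mathbf Y)&\ge I(\mathbf U;\mathbf Y|\Pi)-H(\Pi)\\
&\ge J^h(\alpha L-\log M)\ge J^h.
\end{align*}
The channel from $\mathbf U$ to $\mathbf Y$ is memoryless across frames, and it does not require the receiver to know $\Pi$. Coding over it gives $\Cfb\ge J^h/T_h\asymp\mu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Choose an integer $k\ge4$ with $2\theta_1/k\le\alpha/2$, and set
\[
J=2,\qquad\Omega=\theta_1L/k+2K_k,\qquad M=\lceil e^{2\Omega}\rceil.
\]
Then $\log M\le\alpha L/2+4K_k+\log2$. Since $\alpha$ and $K_k$ do not depend on $L$, we can fix $L$ so large that~\eqref{eq:burst} and Lemma~\ref{lem:window} hold and $\alpha L\ge\log M+1$.

By~\eqref{eq:burst} and Lemma~\ref{lem:vis}(d), $\Psi(\A_0)\le\Omega$. If $\Psi(\A_h)\le\Omega$, then $\Psi(\A_h^2)\le2\Omega\le\log M$, and so
\[
\Psi(\A_{h+1})\le2\Omega/k+K_k\le\Omega.
\]
Lemma~\ref{lem:tree} now applies, with $\gamma=1+\log2/\log M$.
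\end{IEEEproof}

\section{Where Does the Gain Come From?}
\label{sec:why}

Let the arrival pattern have a random index $I$, and let $Q$ be the output law of some strategy, with or without feedback. By the chain rule,
\begin{equation}
D(Q\|P_0)=\E\,d(X)-H(I)+H(I|Y).
\label{eq:identity}
\end{equation}
A transmitter that wants to stand out from the noise should therefore spend all its energy while keeping the receiver uncertain about the pattern. It should imitate what it would have sent under another pattern that the receiver finds equally plausible. Which patterns these are depends on the past noise, and feedback reveals it. This develops the observation of~\cite[Sec.~V]{sop} that a transmitter can gain from knowing the receiver's estimate of the state.

We build patterns that can imitate each other only in pairs. Let $m$ be even. A \emph{segment} has $m+2$ slots, numbered $0,\dots,m+1$. For $1\le i\le m$, the \emph{pinned} segment $\Sg_i$ has recharges in slots $0,i,i+1$. The \emph{free} segment $\Sg_*$ has recharges in slots $0,1,m+1$. Each has three stretches. Let $s_i$ be the input with pulses in slots $0,i,m+1$. For example, with $m=6$:
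\[
\begin{array}{c|cccccccc}
\text{slot}&0&1&2&3&4&5&6&7\\\hline
\Sg_3&1&0&0&1&1&0&0&0\\
\Sg_*&1&1&0&0&0&0&0&1\\
s_3&z&0&0&z&0&0&0&z
\end{array}
\]
The input $s_i$ belongs to both $\F(\Sg_i)$ and $\F(\Sg_*)$. For a large integer $\nu$, the probes are
\[
G_i=\begin{cases}
\Sg_i\;\Sg_i^{\nu}\;\Sg_*^{\nu},& i\le m/2,\\
\Sg_i\;\Sg_*^{\nu}\;\Sg_i^{\nu},& i>m/2.
\end{cases}
\]

After the first segment, any two indices $j\le m/2<j'$ can both send $s_j^\nu s_{j'}^\nu$. Two indices in the same half cannot send similar signals without wasting energy. The best that can be done is thus to pair the indices, which leaves $H(I|Y)$ at most about $\log2$. Without feedback the pairs are fixed in advance, and the first segment leaks some information about which member of the pair is present. With feedback, the transmitter forms the pairs after seeing the output of the first segment, and it matches indices of nearly equal likelihood. Almost nothing leaks.

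\section{General Energy Arrivals}
\label{sec:general}

We now ask how large the gain can be for arbitrary arrival processes. The following theorem is proved in Appendix~\ref{app:sqrt}.

\begin{theorem}
\label{thm:sqrt}
(a) For a channel and battery as in Theorem~\ref{thm:main}, there is $a>0$ such that every stationary ergodic arrival process satisfies
\[
a\mu^2\le C\le\Cfb\le\hat C\mu.
\]
In particular, $\Cfb\le\hat C\sqrt{C/a}$. If the arrivals are i.i.d., then $C\ge a\mu$.

(b) For every $\gamma\in(1,2)$, there is a binary-input, binary-output channel with $c(x)=x$, $B=1$ and $0<\hat C<\infty$ for which Theorem~\ref{thm:main} holds with this $\gamma$.
\end{theorem}

Thus the square root in (a) cannot be replaced by a larger power of $C$ that is valid for all these channels. Also, on a fixed channel and battery, an unbounded gain requires arrivals with memory.

If $\hat C=0$, all the capacities vanish. The remaining case is treated in Appendix~\ref{app:bounded}.

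\begin{theorem}
\label{thm:bounded}
For every finite channel with $\hat C=\infty$, there is a constant $K$, depending only on the channel, its costs and $B$, such that $\Cfb\le KC$ for every arrival process.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:bounded} classify all finite channels: the feedback gain is unbounded over stationary ergodic arrivals if and only if $0<\hat C<\infty$.

Our arrival processes are designed for the channel, and we have not optimized the exponent in Theorem~\ref{thm:main}. For the Gaussian channel with a given battery, the supremum of the exponents $\gamma$ possible in~\eqref{eq:main} lies in $(1,2]$. Its value remains open.

\appendices

\section{Proof of Lemma~\ref{lem:probe}}
\label{app:probe}

Each probe has $3(2\nu+1)$ stretches. Let $d_0=3(2\nu+1)d^*$. Write $Y$ for the output of the probe and $Y'$ for the output of its first segment.

\subsection{Achievability}

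Let $I$ be uniform. The transmitter sends $s_I$ in the first segment. For $1\le j\le m$, let $\xi_j$ be the ratio $\ell_z$ evaluated on slot $j$ of $Y'$. The transmitter sorts each half of the indices by $\xi_j$, breaking ties by index, and pairs indices of equal rank. If $I$ belongs to the pair $\Gamma=\{j,j'\}$ with $j<j'$, it continues with $s_j^\nu s_{j'}^\nu$. This input is in $\F(G_I)$ and has $d(X)=d_0$.

Given $(Y',\Gamma)$, the rest of the output is independent of $I$. Hence $H(I|Y)\ge H(I|Y',\Gamma)$. Under $I=j$, the outputs in slots $1,\dots,m$ have density $\xi_j$ with respect to $P_0$, and the other two slots are uninformative. Since $h_2(t)\ge2\log2\cdot\min\{t,1-t\}$,
\begin{align*}
H(I|Y',\Gamma)
&=\frac1m\,\E_0\sum_{\{j,j'\}}(\xi_j+\xi_{j'})\,
h_2\Big(\frac{\xi_j}{\xi_j+\xi_{j'}}\Big)\\
&\ge\frac{2\log2}{m}\,\E_0\sum_{\{j,j'\}}\min\{\xi_j,\xi_{j'}\}\\
&=\log2\int_0^\infty\E_0\min\{F_1(t),F_2(t)\}\,dt.
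\end{align*}
The sums are over the pairs, and $F_1(t),F_2(t)$ are the fractions of indices with $\xi_j>t$ in the two halves. The last equality holds because equal ranks are paired.

Under $P_0$ the $\xi_j$ are i.i.d.\ with mean one. As $m\to\infty$, the integrand tends to $P_0(\xi_1>t)$, whose integral is one. Fatou's lemma and~\eqref{eq:identity} give
\begin{equation}
D(Q\|P_0)\ge d_0-\log m+\log2-\epsilon_m,
\label{eq:fbdiv}
\end{equation}
where $\epsilon_m\to0$ does not depend on $\nu$. Also $D(Q\|P_0)\le d_0$.

\subsection{Converse}

For a feasible input $x$ on a segment, define its \emph{waste} as $\delta(x)=3d^*-d(x)\ge0$, and add the waste over segments. Let $\Delta(x,x')$ be the squared Euclidean distance in the Gaussian case. In the finite case, let it be the number of positions $t$ with $P_{x_t}\ne P_{x'_t}$. In both cases $\Delta$ is additive over positions, $\sqrt\Delta$ satisfies the triangle inequality, and there is $\rho>0$ with
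\begin{equation}
\int\sqrt{dP_x\,dP_{x'}}\le e^{-\rho\Delta(x,x')}.
\label{eq:bhatt}
\end{equation}

\emph{Step 1: Pinned segments are separated.} There is $\sigma>0$, independent of $m$, such that for $i\ne j$, $x\in\F(\Sg_i)$ and $x'\in\F(\Sg_j)$,
\begin{equation}
\delta(x)+\delta(x')+\Delta(x,x')\ge\sigma.
\label{eq:sep}
\end{equation}
Assume $i<j$. Slots $0,\dots,i$ lie in one stretch of $\Sg_j$, so $x'$ has divergence at most $d^*$ on them. The remaining slots form one stretch of $\Sg_i$, so $x$ has divergence at least $2d^*-\delta(x)$ on slots $0,\dots,i$. If $\delta(x)\le d^*/2$, it follows that $\Delta\ge1$ in the finite case and $\Delta\ge(\sqrt{3/2}-1)^2B$ in the Gaussian case. This proves~\eqref{eq:sep}.

\emph{Step 2: Imitation occurs only in pairs.} Fix inputs $x_i\in\F(G_i)$, and write $x_i=u_iv_i$, where $u_i$ is the first segment. Call $i$ \emph{good} if $\delta(v_i)\le\sigma\nu/4$. Two distinct good indices in the same half are both pinned on $\nu$ common segments after the first. By~\eqref{eq:sep}, they satisfy $\Delta(v_i,v_j)\ge\sigma\nu/2$.

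Link two distinct good indices if $\Delta(v_i,v_j)<\sigma\nu/8$. Linked indices lie in opposite halves. If $i$ were linked to distinct $j$ and $j'$, these would lie in the same half and satisfy $\Delta(v_j,v_{j'})<\sigma\nu/2$, which is impossible. The links therefore split the good indices into classes of size one or two.

\emph{Step 3: A fixed pairing loses a constant.} Let $I$ have an arbitrary distribution $\pi$, and let $X=x_I$. We claim that
\begin{equation}
H(I|Y)-\E\,\delta(x_I)\le\log2-\delta_0+o(1),
\label{eq:claim}
\end{equation}
where
\[
\delta_0=\min\big\{(1-\tfrac{\sqrt3}{2})\log2,\ (1-e^{-\rho\sigma/2})\log2,\ \tfrac\sigma8\big\}.
\]
Here $o(1)$ vanishes as $\nu\to\infty$ for fixed $m$, uniformly in $\pi$ and in the inputs.

Suppose first that $\pi$ is supported on the good indices, and let $\Gamma$ be the class of $I$. By~\eqref{eq:bhatt} and the union bound, the maximum likelihood estimate among the good indices falls outside $\Gamma$ with probability at most $me^{-\rho\sigma\nu/8}$. Fano's inequality gives $H(\Gamma|Y)=o(1)$, and hence
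\[
H(I|Y)\le H(I|Y',\Gamma)+o(1).
\]
Condition on $\Gamma=\{i,j\}$, and let $q$ and $1-q$ be the conditional probabilities of $i$ and $j$. By~\eqref{eq:bhatt} and the standard inequality $h_2(t)\le2\log2\cdot\sqrt{t(1-t)}$, the conditional value of $H(I|Y')-\E\,\delta(x_I)$ is at most
\[
2\log2\,\sqrt{q(1-q)}\,e^{-\rho\Delta(u_i,u_j)}-q\delta(u_i)-(1-q)\delta(u_j).
\]
If $q\notin[1/4,3/4]$, this is at most $(\sqrt3/2)\log2$. Otherwise,~\eqref{eq:sep} gives either $\Delta(u_i,u_j)\ge\sigma/2$ or $\delta(u_i)+\delta(u_j)\ge\sigma/2$. In every case the expression is at most $\log2-\delta_0$. A class of size one contributes at most $0\le\log2-\delta_0$. This proves~\eqref{eq:claim} for such $\pi$.

For general $\pi$, let $p$ be the probability that $I$ is not good. Conditioning on whether $I$ is good bounds the left side of~\eqref{eq:claim} by
\[
h_2(p)+p\big(\log m-\tfrac{\sigma\nu}{4}\big)+(1-p)\big(\log2-\delta_0+o(1)\big).
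\]
The first two terms sum to at most $\log(1+me^{-\sigma\nu/4})=o(1)$, so~\eqref{eq:claim} holds in general.

Now fix $m$ with $\epsilon_m\le\delta_0/4$, and then fix $\nu$ so that the $o(1)$ term is at most $\delta_0/4$. By~\eqref{eq:identity}, \eqref{eq:fbdiv} and~\eqref{eq:claim}, every mixture $Q'=\sum_i\pi_iP_{x_i}$ satisfies
\begin{equation}
D(Q'\|P_0)+H(\pi)-\log m\le D(Q\|P_0)-\delta_0/2.
\label{eq:gap}
\end{equation}

\emph{Step 4: Choice of $\lambda$.} By homogeneity we may take $g(G_i)=m\pi_i$ in~\eqref{eq:psi}. The numerator is then $\E_0\ell^r$, where $\ell=dQ'/dP_0$. For $t\ge0$ and $0<\lambda\le1$, Taylor's theorem in $\lambda$ gives
\[
t^{1+\lambda}\le t+\lambda t\log t+\lambda^2(1+t^4).
\]
Applying~\eqref{eq:kappa} to each stretch shows that $1+\E_0\ell^4$ is at most a constant $K'$ independent of $\pi$, the inputs and $\lambda$. Hence
\[
\E_0\ell^r\le\exp\{\lambda D(Q'\|P_0)+\lambda^2K'\}.
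\]
By Jensen's inequality, the denominator in~\eqref{eq:psi} satisfies
\[
m^\lambda\sum_i\pi_i^{1+\lambda}\ge\exp\{\lambda(\log m-H(\pi))\}.
\]
With~\eqref{eq:gap}, this yields $\Psi(\G)\le D(Q\|P_0)-\delta_0/2+\lambda K'$. A sufficiently small $\lambda$ proves the lemma.

\section{Proof of Theorem~\ref{thm:sqrt}}
\label{app:sqrt}

\subsection{The Bounds}

Every feedback code satisfies
\[
I(W;Y^n)\le I(W,E^n;Y^n)\le\sum_{t=1}^n\E\,d(X_t)\le\hat C(B+n\mu),
\]
so $\Cfb\le\hat C\mu$.

For the lower bounds, assume $\mu>0$. Choose a symbol $x^\circ$ and an output set $O$ with $a_0=P_{x^\circ}(O)-P_0(O)>0$, and let $\phi=\mathbf 1_O-P_0(O)$. The transmitter accumulates $\min\{E_t,B\}$ in a counter. When the counter is at least $B$, it declares the current time \emph{ready} and resets the counter to zero. If it spends energy only at ready times, its battery is full at each of them. Each cycle accumulates less than $2B$. By the ergodic theorem, there are at least $n\mu/(3B)$ ready times up to $n$, with probability tending to one.

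Draw codewords with i.i.d.\ uniform entries $U_t\in\{-1,1\}$. Send $x^\circ$ if $t$ is ready and $U_t=1$, and send $0$ otherwise. The decoder maximizes the score $\sum_tU_t\phi(Y_t)$. For the true codeword, given $E^n$, the terms are independent and bounded. Their mean is $a_0/2$ at ready times and zero at other times. With $s=a_0\mu/(8B)$, the true score therefore exceeds $ns$ with probability tending to one. By Hoeffding's inequality, any other codeword reaches $ns$ with probability at most $e^{-ns^2/2}$. Thus $C\ge a_0^2\mu^2/(128B^2)$.

For i.i.d.\ arrivals, divide time into blocks of length $T=\lceil4B/\mu\rceil\le5B/\mu$. The sum of $\min\{E_t,B\}$ over a block has mean $T\mu\ge4B$ and variance at most $BT\mu$. By Chebyshev's inequality, it is at least $B$ with probability at least $5/9$. When this happens and the code bit is one, send $x^\circ$ at the last use of the block. Stay idle otherwise. This gives a binary-input memoryless channel on which the two probabilities of $O$ differ by at least $a_0/2$. By Pinsker's inequality its capacity is at least $a_0^2/8$, so $C\ge a_0^2\mu/(40B)$.

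\subsection{Sharpness of the Exponent}

Let $P_1(1)=1$ and $P_0(1)=\beta\in(0,1)$. The pulse is $z=1$, and $d^*=\hat C=\log(1/\beta)$. We first show that Lemma~\ref{lem:probe} holds with $\lambda=1$.

For this channel, $\E_0[\ell_x\ell_{x'}]=\beta^{-w}$, where $w$ is the number of positions at which both strings are one. Adding pulses can only increase the numerator of~\eqref{eq:psi}. We may therefore assume that every $x_i\in\F(G_i)$ has a pulse in each stretch. Then there is no waste, and
\[
\E_0[\ell_{x_i}\ell_{x_j}]=e^{d_0}\beta^{\Delta(x_i,x_j)/2}.
\]
Fix $i$. By Steps 1 and 2 of Appendix~\ref{app:probe}, every $j\ne i$ has $\Delta(x_i,x_j)\ge\sigma$, and all but at most one have $\Delta(x_i,x_j)\ge\sigma\nu/8$. Bounding the largest eigenvalue of this Gram matrix by its largest row sum gives
\[
\Psi(\G)\le d_0-\log m+\log\big(1+\beta^{\sigma/2}+m\beta^{\sigma\nu/16}\big).
\]
If $m$ and then $\nu$ are large, this is smaller than the right side of~\eqref{eq:fbdiv}. The construction of Section~\ref{sec:fb} is therefore available with $\lambda=1$.

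Next we sharpen Lemma~\ref{lem:vis}(d), using the notation of its proof. The remainder $x'$ has at most two ones, so $\ell_{x'}\le\beta^{-2}$. For every $M$, independence gives
\[
\E_0\Phi^2\le\frac{e^{\Psi(\A)}\sum_jg_j^2+\sum_{i\ne j}g_ig_j}{M^2}
\le\frac{e^{\Psi(\A)}+M-1}{M}.
\]
Consequently,
\begin{equation}
\Psi(\A^{[M]})\le4d^*+\frac{e^{\Psi(\A)}-1}{M}.
\label{eq:sharp}
\end{equation}

Given $J\ge2$, set $M=2J$ and $\eta=1/(2J)$, and choose $\beta$ so that $d^*=\eta/16$. By~\eqref{eq:burst} and~\eqref{eq:sharp}, for large $L$,
\[
\Psi(\A_0)\le\eta/4+e^{-(\theta_2-\theta_1)L}\le\eta.
\]
If $\Psi(\A_h)\le\eta$, then $\Psi(\A_h^J)\le1/2$, and
\[
\Psi(\A_{h+1})\le\eta/4+(\sqrt e-1)\eta<\eta.
\]
For large $L$ we also have $\alpha L\ge\log M+1$. Lemma~\ref{lem:tree} gives the exponent $\log(2J^2)/\log(2J)$, which tends to $2$ as $J\to\infty$. Since $\mu\le1$, \eqref{eq:main} then holds for all smaller exponents as well.

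\section{Proof of Theorem~\ref{thm:bounded}}
\label{app:bounded}

If some symbol of zero cost has $P_x\ne P_0$, then $C$ is at least a positive constant, while $\Cfb\le\log|\mathcal X|$. Otherwise we may replace all symbols of zero cost by $0$, so that each nonzero symbol costs at least some $c_0>0$. Since $\hat C=\infty$, there are $x^\circ$ and $y^\circ$ with
\[
a_0=P_{x^\circ}(y^\circ)>0=P_0(y^\circ).
\]

\subsection{A Property of Feedback Codes}

Consider deterministic feedback codes with at least $e^{nR}$ messages, $R>0$, and vanishing error probability. Given $(E^n,X^{t-1},Y^{t-1})$, the message is uniform on the set of messages that would have produced $X^{t-1}$ from these arrivals and outputs. Let $p_t$ be the corresponding conditional law of $X_t$. Because the encoder is causal, $p_t$ depends only on $(E^t,X^{t-1},Y^{t-1})$.

The product $\prod_tp_t(X_t)$ is the fraction of messages that remain consistent at the end. If two or more remain, the conditional error probability is at least $1/2$. Hence, with probability tending to one,
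\[
\sum_{t=1}^n\log\frac1{p_t(X_t)}\ge nR.
\]

Let $q_t=1-p_t(0)$. Put $Z_t=1+\log(1/q_t)$ if $X_t\ne0$, and $Z_t=0$ otherwise. With $A=1+\log|\mathcal X|$,
\[
H(p_t)\le h_2(q_t)+q_t\log|\mathcal X|\le Aq_t\big(1+\log(1/q_t)\big).
\]
So the conditional mean of $\log(1/p_t(X_t))$ is at most $A$ times that of $Z_t$. Both variables have uniformly bounded conditional second moments. Chebyshev's inequality for the two sums of martingale differences now gives
\begin{equation}
\Pr\Big\{\sum_tZ_t\ge\frac{nR}{2A}\Big\}\to1,
\qquad\E\sum_tZ_t^2=O(n).
\label{eq:Z}
\end{equation}

\subsection{A Code Without Feedback}

Draw codewords with i.i.d.\ entries $(U_t,V_t)$, where $U_t$ is uniform on $(0,1)$ and $V_t$ is an independent fair bit. The encoder privately simulates the feedback system on the true arrivals. It makes the simulated input $X_t$ nonzero exactly when $U_t\le q_t$. It draws the nonzero value and the simulated output from their conditional laws, using private randomness. The simulation is causal, has the law of the original system, and is independent of $V^n$.

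Call $t$ \emph{active} if the simulated input is nonzero, and let $k=\lceil2B/c_0\rceil$. \emph{Select} an active time $t$ if $V_t=1$ and $V_s=0$ at the $k$ preceding active times $s$ (at all of them, if there are fewer than $k$). The real transmitter sends $x^\circ$ at selected times and is otherwise idle.

This is feasible. The battery is full at the first selected time. At least $k$ active times lie strictly between two successive selected times, so the simulated transmitter spends at least $2B$ between them. At least $B$ must then have arrived in that interval, which refills the real battery.

The decoder maximizes the sum of $\psi(U_t,V_t)$ over the times at which it receives $y^\circ$, where
\[
\psi(u,v)=\log\big(\tfrac32\,v\,u^{-1/4}\big).
\]
Since $\E\,e^{\psi(U_t,V_t)}=1$, a wrong codeword has score at least $ns$ with probability at most $e^{-ns}$.

The output $y^\circ$ occurs only at selected times. At these times the true codeword has $V_t=1$ and $U_t\le q_t$, so $\psi(U_t,V_t)\ge Z_t/4$. Let $\chi_t$ indicate that $t$ is selected and $y^\circ$ is received. Given the simulated trajectory, the variables $\chi_t$ along the active times are $k$-dependent and have means at least $a_02^{-k-1}$. The conditional variance of $\sum_tZ_t\chi_t$ is thus at most $(2k+1)\sum_tZ_t^2$. By~\eqref{eq:Z} and Chebyshev's inequality, the true score exceeds $ns$ with probability tending to one, where
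\[
s=a_02^{-k-5}R/A.
\]
Every rate below $s$ is therefore achievable. The codebook and the private randomness can be fixed by averaging, since the energy constraint holds for each realization. Letting $R\uparrow\Cfb$ gives $\Cfb\le(2^{k+5}A/a_0)\,C$.

\end{document}
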